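# Structural Controllability beyond Rank One: A Graphical Characterization for Three Types of Parameters in Reciprocal Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Corfmat–Morse theory of structural controllability, and the graphical criterion that Liu and Morse derived from it, require each unknown parameter to have a coefficient matrix of rank one. This excludes cross-couplings and shared edge weights. This paper treats reciprocal systems $E\dot x=Ax+Bu$, in which $E$ and $A$ are symmetric, the nominal $E$ is the direct sum of a positive and a negative definite block, and $B$ and the known part of $A$ are arbitrary. Three types of parameters are allowed:

- symmetric rank-one terms;
- cross-couplings in $A$ between two terminals, each confined to one block of $E$;
- terms in $A$ of any rank that have at most one eigenvalue of some sign and act on nodes with independent unknown storage coefficients.

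Such a system is shown to be structurally controllable if and only if an undirected "port graph" is connected and no eigenvalue of the nominal system has a dilation. The graph detects an obstruction absent from the rank-one theory: a possibly frequency-dependent splitting of a coupling into an even and an odd part. For rational data the criterion can be checked in deterministic polynomial time. The proof includes a min–max theorem for the generic rank of real symmetric matrices whose parameter coefficients have any rank but Witt index at most one.

## I. INTRODUCTION

Lin [1] asked when a linear system with unknown entries is controllable for almost all values of those entries, and he answered the question with a graph. Shields and Pearson [2] treated several inputs. Corfmat and Morse [3] allowed a known part and let a parameter occur in several places, provided that its coefficient matrix has rank one. The rank-one theory has since been developed with matroids [4] and applied to networks of subsystems [5]. Liu and Morse [6] expressed it in terms of colored graphs when the coefficients are binary. For coefficients of higher rank there are algebraic conditions [7], but the general problem contains Edmonds' problem of testing a symbolic determinant for zero, whose deterministic complexity is a central open question [8].

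The physical case for rank one is that a single resistor, capacitor or inductor enters the equations in that way. Cross-couplings are the recognized exception [9]. For example, a DC motor with speed $\omega$ and current $i$ obeys

$$
\begin{bmatrix}J&0\\0&-L\end{bmatrix}
\begin{bmatrix}\dot\omega\\ \dot i\end{bmatrix}
=\begin{bmatrix}-b&\kappa\\ \kappa&R\end{bmatrix}
\begin{bmatrix}\omega\\ i\end{bmatrix}
-\begin{bmatrix}0\\1\end{bmatrix}u ,
$$

and the motor constant $\kappa$ has a coefficient matrix of rank two. So does an edge weight in the adjacency matrix of an undirected network. A conductance shared by many edges can have any rank.

Symmetric patterns in which all nonzero weights are unknown are understood [10]–[12]. Diffusive networks with independent edge weights are treated in [13], and bond-graph tests are given in [14]. For the symmetric patterns, the equalities $a_{ij}=a_{ji}$ have no effect on structural controllability. This is no longer true when some weights are known. The pair

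$$
A=\begin{bmatrix}0&1&1\\1&0&p\\1&p'&0\end{bmatrix},\qquad B=\begin{bmatrix}1\\0\\0\end{bmatrix} \tag{1}
$$

is controllable exactly when $p\ne p'$.

This paper gives necessary and sufficient conditions for reciprocal systems with a known part and with parameters of the three types defined below. To the author's knowledge, no such characterization was previously available even for a symmetric matrix with some known and some unknown entries.

### A. Reciprocal Parameterization

Consider

$$
E(p)\dot x=A(p)x+Bu,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m , \tag{2}
$$

where $p\in\mathbb R^q$ is a vector of independent parameters and $B$ is a known real matrix. Write $\mathbf q=\{1,\dots,q\}$ and

$$
M(s,p)\triangleq sE(p)-A(p)=M_0(s)+\sum_{k\in\mathbf q}p_k\,s^{\epsilon_k}Q_k,\qquad M_0(s)=sE_0-A_0 . \tag{3}
$$

Here $\epsilon_k=1$ if $p_k$ enters $E$, and $\epsilon_k=0$ if it enters $A$. The system is *reciprocal* if $A_0$ and the nonzero matrices $Q_k$ are real symmetric and

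$$
E_0=\operatorname{diag}(E_+,-E_-),
$$

with $E_+$ and $E_-$ symmetric positive definite. Either block may be absent. This is the usual signature-symmetric form of reciprocity [15], with the parameters measured from nominal values. No passivity is assumed of $A_0$.

The coordinates of $x$ are called *nodes*. The nodes of $E_+$ are *capacitive* and those of $E_-$ are *inductive*. A vector is *pure* if it is supported on nodes of one kind. When $E_0$ is positive definite, every vector is pure.

System (2) is *structurally controllable* if there is a $p$ for which $E(p)$ is invertible and $(E^{-1}A,E^{-1}B)$ is controllable. The same then holds for almost every $p$. By the Hautus test and symmetry, controllability at $p$ means that no $\lambda\in\mathbb C$ and $w\neq0$ satisfy

$$
M(\lambda,p)w=0,\qquad B^{\top}w=0 . \tag{4}
$$

Parameters in $B$ can be accommodated when $[A\ \ B]$ forms the first $n$ rows of a symmetric matrix, as in a leader–follower network. One makes each input a new capacitive node with an actuator of its own. Solutions of (4) vanish on the new nodes, so controllability is unchanged. The assumption below then refers to the enlarged system.

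### B. Three-Type Assumption

The *index* (Witt index) of a real symmetric matrix is the smaller of its numbers of positive and negative eigenvalues. A reciprocal system satisfies the *three-type assumption* if each parameter is of one of the following types.

1. A **one-port** has $Q_k=g_kg_k^{\top}$, and $\epsilon_k$ is $0$ or $1$. If $\epsilon_k=1$ and $g_k$ is the unit vector $e_i$, then $p_k$ is a *storage parameter* and node $i$ is called *free*. One storage parameter is fixed for each free node.
2. A **link** has $\epsilon_k=0$ and $Q_k=g_kh_k^{\top}+h_kg_k^{\top}$, where the *terminals* $g_k,h_k$ are pure and linearly independent.
3. A **shared parameter** has $\epsilon_k=0$ and a matrix $Q_k$ of any rank and of index at most one, whose nonzero rows all belong to free nodes.

Signs can be absorbed into the parameters. A parameter that fits two types may be assigned to either.

Every unknown pair of entries $a_{ij}=a_{ji}$ is a link. At free nodes, a conductance common to an arbitrary set of edges is a shared parameter, because a Laplacian is semidefinite. So is an adjacency weight common to the edges of a complete multipartite graph, because such a graph has exactly one positive eigenvalue [16]. These graphs are the undirected counterparts of the complete bipartite color classes in [6].

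### C. Problem Formulation and Organization

The problem is to characterize the structurally controllable reciprocal systems that satisfy the three-type assumption. Section II defines the port graph and dilations. Section III states the results and shows what goes wrong outside the assumption. Section IV contains the proofs.

## II. PRELIMINARIES

### A. Terminology

The *generic rank* of a matrix depending polynomially on $p$, written $\operatorname{grk}$, is its largest rank over all $p$. The *generic corank* is the number of rows minus the generic rank. Let $\mathbb K=\mathbb R(s)$, and put

$$
Z_0=M_0^{-1},\qquad Z=M^{-1}.
$$

The entries of $Z_0$ lie in $\mathbb K$ and those of $Z$ lie in $\mathbb K(p)$. Setting $p=0$ in $Z$ gives $Z_0$. Unless a value is substituted, equations involving these matrices are identities of rational functions. The roots of $\det M_0$ are the *nominal eigenvalues*.

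To *untie* a link is to replace $p_kQ_k$ by $p_kg_kh_k^{\top}+p_k'h_kg_k^{\top}$, where $p_k'$ is a new parameter. The *untied system* is obtained by untying every link.

### B. Graphical Concepts

For a nonzero pure vector $g$,

$$
\lim_{s\to\infty}s\,g^{\top}Z_0g=g^{\top}E_0^{-1}g\ne0 . \tag{5}
$$

A link with terminals $g,h$ is said to *split* if

$$
\frac{h^{\top}Z_0h}{g^{\top}Z_0g}=t^2\quad\text{for some }t\in\mathbb K . \tag{6}
$$

In that case

$$
gh^{\top}+hg^{\top}=\frac1{2t}\left(c_+c_+^{\top}-c_-c_-^{\top}\right),\qquad c_\pm=tg\pm h . \tag{7}
$$

For constant $t$ this is the even–odd decomposition familiar from Bartlett's bisection theorem [17]. By (5), a link whose terminals are of different kinds never splits. The motor constant above is such a link.

A *port* is a matrix over $\mathbb K$ with $n$ rows, assigned as follows.

- A one-port has the single port $g_k$.
- A link that does not split has the single port $[g_k\ \ h_k]$.
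- A link that splits has the two ports $c_+$ and $c_-$.

Shared parameters have no ports of their own.

The *port graph* $\mathbb P$ is an undirected graph with a vertex $v$ for each port $P_v$ and a further vertex $0$, for which $P_0=B$. Distinct vertices $v,w$ are adjacent if

- **(E1)** $P_v^{\top}Z_0P_w\neq0$, or
- **(E2)** they are the ports of the storage parameters of nodes $i$ and $j$, and $(Q_k)_{ij}\ne0$ for some shared parameter $p_k$.

No unknown parameter is involved in constructing $\mathbb P$.

### C. Algebraic Concepts

Let $\lambda\in\mathbb C$, and let $\mathcal W\subset\mathbb C^n$ be a subspace with $B^{\top}\mathcal W=0$. Its *deficiency* at $\lambda$ is

$$
\dim\mathcal W-\dim\Big(M_0(\lambda)\mathcal W+\sum_{k\in\mathbf q}\lambda^{\epsilon_k}Q_k\mathcal W\Big),
$$

with $0^0=1$. A subspace of positive deficiency is a *dilation* at $\lambda$. Lin's dilations correspond to coordinate subspaces at $\lambda=0$. If $\mathcal W$ has deficiency $d$, then for every $p$ the solutions of (4) form a space of dimension at least $d$.

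## III. MAIN RESULT

For comparison, the rank-one theory gives the following when $B$ is constant.

**Proposition 1** [3], [5]. *Let $A=A_0+\sum_kg_kp_kh_k^{\top}$ with all $g_k,h_k$ nonzero. Draw an arc $l\to k$ if $h_k^{\top}(sI-A_0)^{-1}g_l\ne0$, and an arc $0\to k$ if $h_k^{\top}(sI-A_0)^{-1}B\neq0$. Then $(A,B)$ is structurally controllable if and only if every vertex is reachable from $0$ and $\operatorname{grk}[\lambda I-A\ \ B]=n$ at each eigenvalue $\lambda$ of $A_0$.*

The main result is the following theorem.

**Theorem 1.** *For a reciprocal system satisfying the three-type assumption, the following statements are equivalent.*

*(i) The system is structurally controllable.*

*(ii) The port graph is connected, and $\operatorname{grk}[M(\lambda,p)\ \ B]=n$ at every nominal eigenvalue $\lambda$.*

*(iii) The port graph is connected, and there is no dilation at any nominal eigenvalue.*

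The equivalence of (ii) and (iii) rests on a result of independent interest.

**Theorem 2.** *Let $N(p)=N_0+\sum_{k\in\mathbf q}p_kN_k$ be a real symmetric $n\times n$ matrix in which $N_1,\dots,N_q$ have index at most one. Their ranks and the symmetric matrix $N_0$ are unrestricted. Then*

$$
n-\operatorname{grk}N=\max_{\mathcal W}\Big(\dim\mathcal W-\dim\sum_{k=0}^qN_k\mathcal W\Big), \tag{8}
$$

*where $\mathcal W$ ranges over the subspaces of $\mathbb R^n$. For rational data, $\operatorname{grk}N$ can be computed in deterministic polynomial time.*

The index of $\begin{bmatrix}0&X\\X^{\top}&0\end{bmatrix}$ is the rank of $X$. Index one therefore extends the rank-one hypothesis under which a formula like (8) is classical [18], [4]. Other work beyond rank one concerns skew-symmetric coefficients of rank two [18], [19], or the noncommutative rank of matrices with low-rank coefficients [20]. Theorem 2 has no bound on the ranks.

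Theorem 1 has the following consequences.

**Corollary 1.** *Under the hypotheses of Theorem 1, untying does not change $\operatorname{grk}[M(\lambda,p)\ \ B]$ for any $\lambda$. If no link splits, the system is structurally controllable if and only if the untied system is. This applies whenever every link joins a capacitive terminal to an inductive one.*

Thus a split link is the only way in which the equality of the two occurrences of a coupling can destroy structural controllability.

**Corollary 2.** *Let $E=I$, and let every parameter be a one-port or a link. The system is structurally controllable if and only if there is no dilation at an eigenvalue of $A_0$ and no proper subspace contains $\operatorname{im}B$ and is invariant under $A_0,Q_1,\dots,Q_q$. A link with terminals $e_i,e_j$ splits if and only if $(A_0^l)_{ii}=(A_0^l)_{jj}$ for all $l\ge 0$.*

The last condition says that $i$ and $j$ are cospectral vertices of the known network, as nodes 2 and 3 are in (1). Suppose that $A_0=0$ and that the $g_k$, the $h_k$ and the columns of $B$ are unit vectors. Then Corollaries 1 and 2 give Lin's conditions for the untied pattern, as found in [10]–[12].

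**Corollary 3.** *Consider a reciprocal system in which $E$ is diagonal, the parameters in $E$ are one storage parameter for each node, and the coefficient of each parameter in $A$ has index at most one. The system is structurally controllable if and only if there is no dilation at $0$ and every node is connected, in the graph of $A(p)$, to a node at which $B$ has a nonzero row.*

**Corollary 4.** *Assume the hypotheses of Theorem 1.*

*(a) For rational data, structural controllability is decidable in deterministic polynomial time.*

*(b) If $B$ may be chosen freely, the least number of inputs giving structural controllability is $\max\{1,\delta\}$, where $\delta$ is the largest deficiency at a nominal eigenvalue when $B=0$.*

Part (b) answers, for this class, the question on the number of inputs raised in [6].

The frequency dependence in (6) is needed. Let

$$
M=\begin{bmatrix}s&p&0\\p&s+2&1\\0&1&-s\end{bmatrix},\qquad B=\begin{bmatrix}1\\1\\1\end{bmatrix}.
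$$

This is a capacitor coupled to a critically damped resonator. The link splits with $t=s/(s+1)$, and the port $te_1-e_2$ is an isolated vertex of $\mathbb P$. Indeed, $\lambda=p-1$ and $w=(-p,\ p-1,\ 1)^{\top}$ solve (4) for every $p$.

Neither classical obstruction is present here. The only eigenvalue independent of $p$ is $0$, and it is controllable for $p\ne1$. The vector $b=E_0^{-1}B$ and its images under $E_0^{-1}A_0$ and $E_0^{-1}Q_1$ span $\mathbb R^3$, so no proper common invariant subspace contains $b$.

The following examples show the role of the hypotheses. In them, $K$ and $K'$ are $3\times3$ skew-symmetric matrices with independent parameters above the diagonal.

1. **Index two.** Take $A=\begin{bmatrix}0&K\\K^{\top}&0\end{bmatrix}$ and $B=\begin{bmatrix}0\\I\end{bmatrix}$, with $E_0=I$ and all nodes free. The port graph is connected. There is no dilation at $0$, because the coefficients of $K$ map a line onto a plane and any larger subspace onto $\mathbb C^3$. Yet $\det K=0$, so the system is never controllable. Formula (8) fails for $A$ as well.
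2. **A definite coefficient at nodes that are not free.** Take $E=I$, $A=\operatorname{diag}(A_1,A_1)$ with $A_1=\begin{bmatrix}p&1\\1&0\end{bmatrix}$, and $B=(1,0,0,1)^{\top}$. Both conditions of Corollary 2 hold. But every eigenvalue has two independent eigenvectors, so the system is never controllable.
3. **Nonreciprocal couplings.** With $E=I$, $A=\operatorname{diag}(K,K')$ and $B=e_1+e_4$, the system is never controllable, since $\operatorname{rank}A\le4$. It becomes structurally controllable when the entries of $K$ and $K'$ are untied.
4. **Complexity.** For a square symbolic matrix $X=\sum_k p_kX_k$, let $A=\begin{bmatrix}0&X\\X^{\top}&0\end{bmatrix}+\mu\big(\sum_kp_k\big)I$ and $B=\begin{bmatrix}0\\I\end{bmatrix}$. By (4), the system is structurally controllable exactly when $\det X\not\equiv0$. This holds for $E=I$ and large $\mu$, when all coefficients are definite. It also holds for $\mu=0$ with all nodes free. Dropping either requirement on shared parameters therefore brings back Edmonds' problem in full.

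## IV. ANALYSIS

Theorem 2 is proved first, and it gives the equivalence of (ii) and (iii). The implications between (i) and (ii) follow, and then the corollaries.

### A. Proof of Theorem 2

Let $N(p)=N_0+\sum_kp_kN_k$ be symmetric over $\mathbb R$ or $\mathbb C$, with generic corank $d$. Let $\mathcal K$ be the vector space of polynomial vectors $u(p)$ satisfying $Nu=0$. Let $\mathcal W^*$ be the span of all values of all members of $\mathcal K$. For generic $p$, the kernel of $N(p)$ is spanned by such values, so it lies in $\mathcal W^*$.

Part (a) of the next lemma is Bertini's theorem for quadrics.

**Lemma 1.**

*(a) $v^{\top}N_ku=0$ for all $u,v\in\mathcal K$ and $k\in\mathbf q$.*

*(b) If $N_k$ is a nonzero multiple of $gh^{\top}+hg^{\top}$, with $g=h$ allowed, then $g^{\top}\mathcal W^*=0$ or $h^{\top}\mathcal W^*=0$.*

*(c) If $\dim N_k\mathcal W^*\le1$ for all $k\in\mathbf q$, then $\dim\mathcal W^*-\dim\sum_{k=0}^qN_k\mathcal W^*=d$.*

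**Proof of Lemma 1:** Differentiating $Nu=0$ with respect to $p_k$ gives

$$
N_ku=-N\,\partial_ku . \tag{9}
$$

Since $v^{\top}N=0$, part (a) follows.

In case (b), part (a) gives $(g^{\top}u)(h^{\top}u)=0$, so one of the two polynomials is zero. Thus $\mathcal K$ is the union of two subspaces, and it must equal one of them.

For (c), consider each $k$ with $N_k\mathcal W^*\ne0$ and pick $u_k\in\mathcal K$ with $N_ku_k\neq0$. Fix a generic $p$, at which all the vectors $N_ku_k(p)$ are nonzero. The values of $\partial_ku_k$ lie in $\mathcal W^*$. By (9), the line $N_k\mathcal W^*$ is contained in $N(p)\mathcal W^*$. Subtracting these terms from $N(p)$ shows that $N_0\mathcal W^*\subset N(p)\mathcal W^*$ too. Hence $\sum_{k=0}^qN_k\mathcal W^*=N(p)\mathcal W^*$, which has dimension $\dim\mathcal W^*-d$. ∎

**Lemma 2.** *If $N$ is real and $N_1,\dots,N_q$ have index at most one, then $\dim N_k\mathcal W^*\le1$ for all $k\in\mathbf q$.*

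**Proof of Lemma 2:** After changing the signs of some parameters, assume that each $N_k$, $k\in\mathbf q$, has at most one negative eigenvalue. Any real symmetric $Q$ with this property satisfies the following.

> (∗) If $a^{\top}Qa=0$, $Qa\neq0$ and $b^{\top}Qa=0$, then $b^{\top}Qb\ge0$, with equality only if $Qb\in\mathbb R\,Qa$.

To see this, choose $a'$ with $a'^{\top}Qa=1$. The form $Q$ is nondegenerate and indefinite on the plane spanned by $a$ and $a'$. It is therefore positive semidefinite on the $Q$-orthogonal complement of that plane. Since $b^{\top}Qa=0$, we can write $b=\gamma a+b'$ with $b'$ in the complement. Then $b^{\top}Qb=b'^{\top}Qb'\ge0$, and equality forces $Qb'=0$.

Now fix $u\in\mathcal K$ and $p,\xi\in\mathbb R^q$. Put $u_\tau=u(p+\tau\xi)$. By symmetry of $N$,

$$
0=u_\tau^{\top}\big(N(p+\tau\xi)-N(p)\big)u_0=\tau\sum_k\xi_k\,u_\tau^{\top}N_ku_0 .
$$

By Lemma 1(a), $u_\tau^{\top}N_ku_\tau=u_0^{\top}N_ku_0=0$. Hence

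$$
(u_\tau-u_0)^{\top}N_k(u_\tau-u_0)=-2\,u_\tau^{\top}N_ku_0 .
$$

Substitute this, divide by $\tau^3$, and let $\tau\to0$. With $\dot u=\sum_l\xi_l\,\partial_lu(p)$, the result is

$$
\sum_{k\in\mathbf q}\xi_k\,\dot u^{\top}N_k\dot u=0 . \tag{10}
$$

If $N_ku$ is identically zero, then $N_k\dot u=0$. Restrict $p$ to a ball on which none of the other vectors $N_ku$ vanishes. Differentiating $u^{\top}N_ku=0$ gives $\dot u^{\top}N_ku(p)=0$. By (∗), every $\dot u^{\top}N_k\dot u$ is nonnegative.

When all entries of $\xi$ are positive, (10) forces each of these numbers to be zero. Then (∗) gives $N_k\dot u\in\mathbb R\,N_ku(p)$. By linearity this holds for every $\xi$. So the direction of $N_ku$ is constant on the ball. Since $u$ is polynomial, all values of $N_ku$ lie on one line.

Finally, suppose that $u,v\in\mathcal K$ and that $N_ku$ and $N_kv$ are both nonzero at some point. Lemma 1(a) and (∗) show that they are parallel there. The line is therefore the same for all members of $\mathcal K$. ∎

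**Proof of Theorem 2:** For every $p$ and $\mathcal W$, the matrix $N(p)$ maps $\mathcal W$ into $\sum_{k=0}^qN_k\mathcal W$. This gives "$\ge$" in (8). By Lemmas 1(c) and 2, equality is attained at $\mathcal W^*$.

The right side of (8) is $n$ minus the noncommutative rank of the span of $N_0,\dots,N_q$. For rational matrices, that rank is unchanged by field extension and can be computed in deterministic polynomial time [21], [22]. ∎

### B. Proof of Theorem 1, (ii)⟺(iii)

**Lemma 3.** *For each $\lambda\in\mathbb C$, the generic corank of $[M(\lambda,p)\ \ B]$ equals the largest deficiency at $\lambda$. The largest deficiency is attained by a subspace that is annihilated by $g_k^{\top}$ or by $h_k^{\top}$ for each link and that, if $\lambda\ne0$, vanishes at every free node.*

**Proof of Lemma 3:** Let $b_1,\dots,b_m$ be the columns of $B$. Introduce new parameters $r_j$ and put

$$
N=M(\lambda,p)+\sum_jr_jb_jb_j^{\top}.
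$$

Let $d$ be the generic corank of $N$. By Lemma 1(b), $B^{\top}\mathcal W^*=0$, and $\mathcal W^*$ is annihilated by one terminal of each link.

Suppose that $\lambda\neq0$. Lemma 1(b) also shows that $g_k^{\top}\mathcal W^*=0$ for each one-port. In particular $\mathcal W^*$ vanishes at the free nodes, so $Q_k\mathcal W^*=0$ for each shared parameter. The hypothesis of Lemma 1(c) therefore holds.

If $\lambda=0$, then $N$ is real and every parameter has a coefficient of index at most one. The hypothesis of Lemma 1(c) then holds by Lemma 2, and we complexify $\mathcal W^*$.

In both cases $\mathcal W^*$ has deficiency $d$. Every deficiency is at most the generic corank of $[M(\lambda,p)\ \ B]$. That corank is at most $d$, because every solution of (4) lies in $\ker N$. ∎

The equivalence of (ii) and (iii) follows at once.

### C. Proof of Theorem 1, (i)⟹(ii)

A vector $c\in\mathbb K^n$ is *dark* if $c^{\top}ZB=0$. A port is dark if all its columns are. If a nonzero constant vector is dark, the system is not structurally controllable, since that vector annihilates $(sI-E^{-1}A)^{-1}E^{-1}B$ for every admissible $p$.

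Let $\mathcal R$ be the set of ports in the component of vertex $0$, and let $\mathcal D$ be the set of the remaining ports. Write $P_{\mathcal R}$ and $P_{\mathcal D}$ for the corresponding ports placed side by side.

**Lemma 4.** $P_{\mathcal D}^{\top}Z\,[B\ \ P_{\mathcal R}]=0$.

**Proof of Lemma 4:** Let $P=[P_{\mathcal R}\ \ P_{\mathcal D}]$. Using (7) for the split links, write $M=M_0+P\Delta P^{\top}$, where $\Delta$ is linear in $p$. Each shared parameter is expressed here through the ports $e_i$ of the storage parameters.

By (E2), $\Delta$ is block diagonal with respect to $(\mathcal R,\mathcal D)$. By (E1), so is $T=P^{\top}Z_0P$. The identity $Z=Z_0-Z_0P\Delta P^{\top}Z$ gives

$$
(I+T\Delta)P^{\top}Z=P^{\top}Z_0 .
$$

The matrix $I+T\Delta$ is block diagonal, and it is invertible because it equals $I$ at $p=0$. The lemma follows from $P_{\mathcal D}^{\top}Z_0[B\ \ P_{\mathcal R}]=0$. ∎

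**Proof of Theorem 1, (i)⟹(ii):** The rank condition is necessary by (4). Suppose that $\mathcal D$ is nonempty. Its ports are dark by Lemma 4. If $\mathcal D$ contains all the ports of some one-port or link $k$, then the constant vector $g_k$ is dark, and (i) fails.

Otherwise, some split link $k$ has one port in $\mathcal D$ and one in $\mathcal R$. Changing the sign of $t$ if necessary, assume that $c_-\in\mathcal D$ and $c_+\in\mathcal R$. Let $Z'$ be $Z$ with $p_k=0$, and put $w=Z'c_-$. Lemma 4 and (7) give

$$
B^{\top}w=0,\qquad Mw=(1-p_k\zeta)\,c_-,\qquad \zeta=\frac{c_-^{\top}Z'c_-}{2t}. \tag{11}
$$

By (5) and (6), $t$ has a finite nonzero limit $t_\infty$ as $s\to\infty$, and the two terminals are of the same kind. Thus $c_\infty=t_\infty g_k-h_k$ is pure and nonzero. Fix small real values of the parameters other than $p_k$. Then

$$
\lim_{s\to\infty}s\zeta=\frac{c_\infty^{\top}E(p)^{-1}c_\infty}{2t_\infty}\neq0 ,
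$$

so $\zeta$ is a nonconstant rational function of $s$.

For all but finitely many $p_k$, the equation $\zeta(\lambda)=1/p_k$ therefore has a solution $\lambda\in\mathbb C$ at which $t$ is finite and nonzero and $Z'$ is defined. At this $\lambda$, (11) gives a nonzero solution of (4). The system is thus uncontrollable on a set of positive measure, and (i) fails. ∎

### D. Proof of Theorem 1, (ii)⟹(i)

As in [3], each parameter is regarded as a feedback gain around the rest of the system. The new difficulty is that the loop of a link is a $2\times2$ matrix, whose invariant lines might depend on the other parameters. Lemmas 5 and 6 show that they cannot.

Call a subspace $\mathcal X\subset\mathbb R^n$ *pure* if it is spanned by pure vectors. Choose a matrix $X$ whose columns are a basis of pure vectors, and put

$$
D_{\mathcal X}=\det(X^{\top}MX),
$$

with $D_{\mathcal X}=1$ if $\mathcal X=0$. Any other basis changes $D_{\mathcal X}$ by a nonzero constant factor. The matrix $X^{\top}E_0X$ is the direct sum of a positive and a negative definite block. Hence $D_{\mathcal X}$ is nonzero, even at $p=0$.

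**Lemma 5.** *Let $\mathcal X$ be a pure subspace, and regard $D_{\mathcal X}$ as an element of $\mathbb K[p]$.*

*(a) A factor of $D_{\mathcal X}$ that involves no storage parameter involves no shared parameter.*

*(b) $D_{\mathcal X}$ is squarefree.*

**Proof of Lemma 5:** (a) Let $\mathcal F$ be the set of free nodes. Choose $\mathcal F'\subset\mathcal F$ so that the functionals $x_i|_{\mathcal X}$, $i\in\mathcal F'$, are a basis for the span of all $x_i|_{\mathcal X}$, $i\in\mathcal F$. The subspace $\mathcal X'$ of vectors in $\mathcal X$ that vanish on $\mathcal F$ is pure.

Complete the chosen functionals to a coordinate system on $\mathcal X$. The storage parameter of $i\in\mathcal F'$ then occurs in just one entry, on the diagonal. The coefficient in $D_{\mathcal X}$ of the product of these parameters is thus a nonzero constant times $s^{|\mathcal F'|}D_{\mathcal X'}$.

A factor that involves no storage parameter divides this coefficient. The coefficient is nonzero, and it contains no shared parameter because those $Q_k$ annihilate $\mathcal X'$.

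(b) Suppose that $\phi^2$ divides $D_{\mathcal X}$, with $\phi$ irreducible. The degree of $D_{\mathcal X}$ in $p_k$ is at most the rank of $X^{\top}Q_kX$. So $\phi$ involves no one-port and, by (a), no shared parameter.

It follows that $\phi$ involves a link $p_k$. Then $D_{\mathcal X}$ is quadratic in $p_k$, with identically zero discriminant. In particular $\bar g=X^{\top}g_k$ and $\bar h=X^{\top}h_k$ are nonzero.

Set all other parameters to zero. Let $\bar M=X^{\top}M_0X$ and $y_{ab}=\bar a^{\top}\bar M^{-1}\bar b$. Then

$$
D_{\mathcal X}=\det\bar M\cdot\big((1+p_ky_{gh})^2-p_k^2\,y_{gg}y_{hh}\big),
$$

whose discriminant is $4(\det\bar M)^2y_{gg}y_{hh}$. Each of $\bar g$ and $\bar h$ is supported in one definite block of $X^{\top}E_0X$. As in (5), $y_{gg}$ and $y_{hh}$ are nonzero. This is a contradiction. ∎

Factor the coefficient of a one-port or link as $Q_k=G_kH_k$. For a one-port take $G_k=g_k$ and $H_k=g_k^{\top}$. For a link take $G_k=[g_k\ \ h_k]$ and $H_k=[h_k\ \ g_k]^{\top}$. Define

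$$
\Gamma_k=H_kZG_k,\qquad \alpha_k=H_kZB .
$$

**Lemma 6.** *Suppose that $[\alpha_k\ \ \Gamma_k\alpha_k]$ does not have full row rank over $\mathbb K(p)$. Then one of the following holds.*

*(a) $\alpha_k=0$, and all ports of $k$ are dark.*

*(b) $k$ is a split link. For one choice of the sign of $t$, the columns of $\alpha_k$ span the line through $(t,1)^{\top}$, and the port $tg_k-h_k$ is dark.*

**Proof of Lemma 6:** Assume that $\alpha_k\ne0$. Then $k$ is a link, and the columns of $\alpha_k$ span a line invariant under

$$
\Gamma_k=\begin{bmatrix}z_{gh}&z_{hh}\\z_{gg}&z_{gh}\end{bmatrix},\qquad z_{ab}=a^{\top}Zb ,
$$

where $g=g_k$ and $h=h_k$. By (5), $z_{gg}$ and $z_{hh}$ are nonzero. The line is therefore spanned by a vector $(t,1)^{\top}$ with $t\in\mathbb K(p)$ and $t^2=z_{hh}/z_{gg}$.

The hyperplanes $g^\perp$ and $h^\perp$ are pure. By Cramer's rule, $z_{hh}/z_{gg}$ is a constant multiple of $D_{h^\perp}/D_{g^\perp}$. By Lemma 5(b), each irreducible polynomial of $\mathbb K[p]$ occurs in this quotient with exponent $-1$, $0$ or $1$. The quotient is a constant times a square, so every exponent is $0$. Hence $t\in\mathbb K$.

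Setting $p=0$ now gives (6), so the link splits. Finally $h^{\top}ZB=t\,g^{\top}ZB$, which says that $tg-h$ is dark. ∎

**Lemma 7.** *If the port graph is connected, no port is dark.*

**Proof of Lemma 7:** We first show that

$$
c^{\top}ZP_v=0\quad\text{whenever } c\in\mathbb K^n \text{ is dark and the port } P_v \text{ is not.} \tag{12}
$$

Let $P_v$ belong to parameter $k$, and put $\beta=c^{\top}ZG_k$. Since $\partial_kZ=-s^{\epsilon_k}ZQ_kZ$, the first two derivatives of $c^{\top}ZB=0$ with respect to $p_k$ give

$$
\beta\,[\alpha_k\ \ \Gamma_k\alpha_k]=0 .
$$

If $\beta=0$, then (12) holds. Otherwise Lemma 6 applies. Since $P_v$ is not dark, case (b) occurs, and $P_v=tg_k+h_k=G_k(t,1)^{\top}$. Now $\beta\alpha_k=0$ gives $\beta(t,1)^{\top}=0$, which is (12).

Setting $p=0$ shows that no edge of type (E1) joins a dark port to vertex $0$ or to a port that is not dark.

For edges of type (E2), divide the set $\mathcal F$ of free nodes into two classes according to whether $e_i$ is dark. By (12), the submatrix $Z_{\mathcal F\mathcal F}$ is block diagonal for this division. So is its inverse, the Schur complement

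$$
M_{\mathcal F\mathcal F}-M_{\mathcal F\mathcal F^c}\,M_{\mathcal F^c\mathcal F^c}^{-1}\,M_{\mathcal F^c\mathcal F}.
$$

The inverse in this formula exists because coordinate subspaces are pure. A shared parameter occurs in the Schur complement only through the term $p_k(Q_k)_{\mathcal F\mathcal F}$. Hence $Q_k$ has no nonzero entry between the two classes.

The dark ports thus form a union of components that does not contain vertex $0$. In a connected graph this union is empty. ∎

**Proof of Theorem 1, (ii)⟹(i):** Suppose that an irreducible $\phi\in\mathbb K[p]$ divides all $n\times n$ minors of $[M\ \ B]$. In particular it divides $\det M$. By Lemma 5(a), it involves some one-port or link $p_k$.

Let $\mathbb L$ be an algebraic closure of $\mathbb K(p_l:l\ne k)$. Let $\pi\in\mathbb L$ be a root of $\phi$ as a polynomial in $p_k$. Use primes for quantities evaluated at $p_k=0$, and write $\sigma=s^{\epsilon_k}$. There is a nonzero $w\in\mathbb L^n$ with

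$$
w^{\top}(M'+\pi\sigma G_kH_k)=0,\qquad w^{\top}B=0 .
$$

Put $\beta=w^{\top}G_k$. Then $w^{\top}=-\pi\sigma\beta H_kZ'$, so $\pi\neq0$ and $\beta\ne0$. Multiplying on the right by $G_k$ and by $B$ gives

$$
\beta=-\pi\sigma\,\beta\,\Gamma_k',\qquad \beta\alpha_k'=0 .
$$

Thus $\beta$ is a left eigenvector of $\Gamma_k'$ that annihilates $\alpha_k'$. The feedback formulas

$$
\Gamma_k=(I+p_k\sigma\Gamma_k')^{-1}\Gamma_k',\qquad \alpha_k=(I+p_k\sigma\Gamma_k')^{-1}\alpha_k'
$$

then give $\beta[\alpha_k\ \ \Gamma_k\alpha_k]=0$. Rank is unchanged by field extension, so Lemma 6 produces a dark port. This contradicts Lemma 7.

By Gauss's lemma, the greatest common divisor $\chi$ of the minors in $\mathbb R[s,p]$ therefore depends on $s$ alone. It divides $\det M$, and so it divides $\det M_0$. A root of $\chi$ would be a nominal eigenvalue at which the rank condition in (ii) fails. Hence $\chi$ is constant.

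The minors are then coprime in $\mathbb R(p)[s]$. Some combination of them with coefficients in $\mathbb R[s,p]$ equals a nonzero polynomial $\rho(p)$. Whenever $\rho(p)\det E(p)\neq0$, the matrix $[M(\lambda,p)\ \ B]$ has rank $n$ for all $\lambda\in\mathbb C$, and the system is controllable. ∎

### E. Proofs of the Corollaries

**Proof of Corollary 1:** Untying cannot lower a generic rank. Let $\mathcal W$ be the subspace of Lemma 3. For each link, one of $g_kh_k^{\top}$ and $h_kg_k^{\top}$ annihilates $\mathcal W$, and the other agrees with $Q_k$ on $\mathcal W$. So $\mathcal W$ forces the same corank in the untied system.

Suppose that no link splits and that $\mathbb P$ is disconnected. Untying changes only the diagonal blocks of $\Delta$ in Lemma 4, so the ports in $\mathcal D$ remain dark. They are constant, so the untied system is not structurally controllable.

By Theorem 1, structural controllability of the untied system thus implies that of the original system. The converse is immediate. ∎

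**Proof of Corollary 2:** For nonreal $s$, the numbers $g^{\top}Z_0g$ and $h^{\top}Z_0h$ have nonzero imaginary parts of the same sign. Their ratio is therefore never a negative real number.

A nonconstant $t\in\mathbb R(s)$ takes some nonzero purely imaginary value, necessarily at a nonreal point. So $t$ is constant in (6), and all ports are constant. For terminals $e_i,e_j$, letting $s\to\infty$ gives $t^2=1$. Expanding $Z_0$ in powers of $1/s$ yields the stated test for splitting.

The two conditions are clearly necessary. For sufficiency, suppose that $\mathbb P$ is disconnected. Let $\mathcal V$ be the smallest $A_0$-invariant subspace containing the columns of $B$ and $P_{\mathcal R}$. By (E1), $P_{\mathcal D}^{\top}\mathcal V=0$, so $\mathcal V$ is proper.

Each $Q_k$ is a sum of terms of the form $P_v\Delta_vP_v^{\top}$. It therefore maps $\mathcal V$ into $\operatorname{im}P_{\mathcal R}\subset\mathcal V$. Hence the absence of such an invariant subspace makes $\mathbb P$ connected, and Theorem 1 applies. ∎

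**Proof of Corollary 3:** Necessity is clear. For sufficiency, regard every parameter in $A$ as shared, so that the ports are $e_1,\dots,e_n$. By Lemma 3 there is no dilation at any $\lambda\ne0$.

With respect to $(\mathcal R,\mathcal D)$, the matrices $Z_0$, $M_0$ and $Q_k$ are block diagonal, and the rows of $Z_0B$ in $\mathcal D$ vanish. The rows of $B$ in $\mathcal D$ then vanish as well. The connectivity hypothesis forces $\mathcal D=\emptyset$. ∎

**Proof of Corollary 4:** (a) The matrix $Z_0$ can be computed in polynomial time. Condition (6) is tested by squarefree factorization. When it holds, $t$ is an element of $\mathbb Q(s)$ times the square root of a positive rational number. Each edge test therefore takes place over a number field of degree at most four.

Factor $\det M_0$ over $\mathbb Q$ and take one root $\lambda$ of each irreducible factor. If $\lambda=0$, apply Theorem 2 to the matrix $N$ in the proof of Lemma 3.

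If $\lambda\ne0$, the shared parameters may be set to zero without changing the generic rank. Indeed, the subspace given by Lemma 3 for the reduced system vanishes at the free nodes, so it has the same deficiency in the full system. By Corollary 1 the links may then be untied. All remaining coefficients have rank one, and the generic rank is found by linear matroid intersection over $\mathbb Q(\lambda)$ [4], [18].

(b) For fixed $p$, the least number of inputs is the largest geometric multiplicity of an eigenvalue. By Lemma 5(b), the eigenvalues that depend on $p$ are simple for generic $p$. The others are nominal eigenvalues, and Lemma 3 with $B=0$ gives their generic geometric multiplicities. These are also lower bounds for every $p$. ∎

## V. CONCLUSION

For reciprocal systems satisfying the three-type assumption, structural controllability is equivalent to connectedness of the port graph together with the absence of dilations. The result admits an arbitrary known symmetric part, cross-couplings, and certain parameters of unbounded rank. Splitting of a link is the only new obstruction that cross-couplings introduce. For the generic rank of real symmetric matrices, the dilation formula holds whenever the coefficients have index at most one, and it can fail at index two.

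The paper does not treat nonreciprocal couplings such as gyrators, a singular nominal $E$, or parameters that enter nonlinearly. Nor does it treat definite coefficients of rank two or more at nodes that are not free. The second example following Corollary 4 shows that a criterion for this last case must also account for identical subsystems.
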